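\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cF}{\mathcal{F}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cV}{\mathcal{V}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PREM}{\mathsf{PREM}}
\DeclareMathOperator{\clip}{clip}\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\lev}{lev}\DeclareMathOperator{\Band}{Band}
\DeclareMathOperator{\Far}{Far}

\title{Privately Answering Submodular Queries with Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

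\begin{abstract}
We show that relative error removes the polynomial cost of differential privacy (DP) for all monotone \emph{submodular} functions of a dataset. These include counts, distinct counts, ranks and sizes of spanning forests. For any family $\cF$ of such queries of sensitivity one over a domain $\cX$, and any constant $\zeta>0$, we give an $(\eps,\delta)$-DP mechanism whose synthetic dataset preserves every query within a factor $1\pm\zeta$, up to an additive error polynomial in $\log|\cF|$, $\log|\cX|$, $\log(1/\delta)$ and $1/\eps$. Ghazi et al.\ (2025) proved this for linear queries. For submodular queries, earlier bounds were polynomial in the number of records or of queries. We also show that $\delta>0$ is necessary. Under pure DP, answering $O(n)$ matroid rank queries on $n$ records within any constant factor requires additive error $\Omega(n)$.
\end{abstract}

\section{Introduction}

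A central task in differential privacy (DP)~\cite{DMNS06} is to publish one summary of a sensitive dataset from which many statistics can be read off. The theory of this task deals mostly with statistics that are sums over individuals. Many statistics of interest are not sums, because one record can make another redundant.

Formally, let the dataset $D$ consist of $n$ records from a finite domain $\cX$. We call $f:2^{\cX}\to\mathbb{R}_{\ge0}$ a \emph{submodular query} if $f(\emptyset)=0$ and the marginal values $f(x\mid A):=f(A\cup\{x\})-f(A)$ satisfy
\[
0\le f(x\mid B)\le f(x\mid A)\le 1\qquad\text{for all }x\in\cX\text{ and }A\subseteq B\subseteq\cX .
\]
Linear queries are the case where $f(x\mid A)$ is the same for all $A$ not containing $x$. Other examples are the number of distinct employers of the people in a subpopulation, the rank of their feature vectors, the sum of their $t$ largest scores in $[0,1]$, and the number of them who can be assigned to acceptable schools of limited capacity. If records are edges, the size of a spanning forest is another. A submodular query is a \emph{coverage query} if $f(A)=\sum_u c_u\mathbf{1}\{A\cap X_u\ne\emptyset\}$ for some items $u$ with weights $c_u\ge0$ and sets $X_u\subseteq\cX$. Distinct counts have this form.

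Let $\cF$ be a family of $k$ queries. Estimates $(y_f)_{f\in\cF}$ are \emph{$(\zeta,\alpha)$-accurate} for $D$ if
\[
|y_f-f(D)|\le\zeta f(D)+\alpha\qquad\text{for all }f\in\cF .
\]
A synthetic dataset $\widehat D$ is $(\zeta,\alpha)$-accurate if the estimates $f(\widehat D)$ are. For $\zeta=0$, arbitrary queries of sensitivity one can be answered with $\alpha$ about $\min\{\sqrt k,\sqrt n\}$~\cite{DRV10}, and already linear queries require $\alpha=\Omega(\sqrt n)$ when $k$ is large~\cite{DN03}. Ghazi, Guzm\'an, Kamath, Knop, Kumar, Manurangsi and Sachdeva~\cite{PREM} discovered that, for linear queries, any constant $\zeta>0$ brings $\alpha$ down to a polylogarithm. Table~\ref{tab} lists these bounds.

Their mechanism, $\PREM$, splits the domain into parts and adds up the answers on the parts, so it depends on linearity. Some assumption on the queries is unavoidable. If $q$ is a counting query, then the queries $\max\{0,q(D)-t\}$, for $t=0,\dots,n$, are monotone and have sensitivity one. Yet $(\frac12,\alpha)$-accurate answers to them determine $q(D)$ up to $4\alpha$, so the $\Omega(\sqrt n)$ bound returns. The question is whether the gain from relative error requires linearity, or whether diminishing returns are enough.

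\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
\bf Reference & \bf Queries & \bf Error type & \bf Additive term & \bf DP\\\hline
\cite{Fit26,Zou26} & Linear & Additive & $\sqrt n\,\Lambda^{O(1)}$ & $\eps$\\
\cite{PREM} & Linear & Relative & $\Lambda^{O(1)}$ & $(\eps,\delta)$\\
\cite{DRV10} & Sensitivity one & Additive & $\min\{\sqrt k,\sqrt n\}\,\Lambda^{O(1)}$ & $(\eps,\delta)$\\\hline\hline
Theorem~\ref{thm:main} & Submodular & Relative & $\Lambda^{O(1/\zeta)}$ & $(\eps,\delta)$\\
Theorem~\ref{thm:main} & Coverage & Relative & $\Lambda^{O(\log(1/\zeta))}$ & $(\eps,\delta)$\\
Theorem~\ref{thm:lb} & Matroid rank & Relative & $\Omega(n)$ & $\eps$\\\hline
\end{tabular}
\caption{Earlier and new bounds. Here $\Lambda=\frac1{\eps\zeta}\ln\frac{|\cX|k}{\delta\beta}$, where $\beta$ is the failure probability. Parameters that do not apply to a row are taken to be constants.}
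\label{tab}
\end{table}

\paragraph{Our Contributions.}
In Section~\ref{sec:ub} we prove that diminishing returns are enough. For every constant $\zeta>0$, any family of submodular queries admits $(\eps,\delta)$-DP synthetic data with polylogarithmic $\alpha$. The guarantee holds for all queries at once and for every dataset. The queries need not share any structure; for instance, each may be the rank function of a different matroid. The relative term is measured against the answer itself, however many records contribute to it. To our knowledge, nothing better than the additive bound of~\cite{DRV10} was known for this class with a factor $1\pm\zeta$. The exponent of our polylogarithm is $O(1/\zeta)$ in general and $O(\log(1/\zeta))$ for coverage queries. The mechanism is not computationally efficient.

In Section~\ref{sec:lb} we show that pure DP admits no such result. With a domain of size $O(n)$ and $O(n)$ matroid rank queries, any constant approximation factor forces $\alpha=\Omega(n)$. For submodular queries, the choice between approximate and pure DP is therefore a choice between polylogarithmic and linear error.

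\paragraph{Related Work.}
The closest work is~\cite{PREM}, whose mechanism we use as a subroutine. Relative error has since been studied for graph cuts~\cite{Elias26,LM26}, which are linear in the data, and for particular statistics under continual release~\cite{ACS26,LWY26}. Fitzsimons~\cite{Fit26} and Zou~\cite{Zou26} obtained the square-root additive rate for linear queries under pure DP. Large families of nonlinear queries have been treated with additive error, including low-sensitivity queries~\cite{DRV10}, convex minimization queries~\cite{Ull15} and joins~\cite{GHKM23}. A single distinct count or monotone statistic is treated in~\cite{KS23,BLMS26}. Gupta, Hardt, Roth and Ullman~\cite{GHRU11} also release submodular functions, but the argument of their function is the description of a query. The argument of ours is the private dataset.

Our proofs borrow several ideas. Algorithm~\ref{alg:core} is a private relative of sampling methods for matroids and submodular functions~\cite{Kar98,KMVV13}. Algorithm~\ref{alg:sub} adapts boosting for queries~\cite{DRV10} and charges privacy to individual records, as in~\cite{KMS21,FZ21,CL23,PREM}. Protecting the records that determine a query is related to analyst privacy~\cite{HRU13}. Dropping every $p$-th level is Baker's shifting technique~\cite{Bak94}, and the improvement for coverage is a form of approximate inclusion--exclusion~\cite{LN90}. The lower bound applies a packing argument~\cite{HT10} to the matroids of Balcan and Harvey~\cite{BH11}.

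\section{Preliminaries}

A dataset is a subset $D\subseteq\cX$ of public size $n\ge2$, so $n\le|\cX|$. Repeated records can be told apart by identifiers, which multiplies $|\cX|$ by $n$. We write $\cF=\{f_1,\dots,f_k\}$. Every submodular query $f$ has $f(D)\le n$, and $\min\{f,m\}$ is again a submodular query for every $m\ge0$.

For $w\in\mathbb{R}_{\ge0}^{\cX}$, let $w(A)=\sum_{x\in A}w(x)$. A function $G:2^{\cX}\to\mathbb{R}$ is \emph{$w$-Lipschitz} if $|G(A)-G(B)|\le w(A\triangle B)$ for all $A,B$. The median of an odd number of $w$-Lipschitz functions is $w$-Lipschitz. We put $\clip(t)=\min\{1,\max\{0,t\}\}$, and $\Lap(b)$ has density $e^{-|t|/b}/(2b)$.

Throughout, $0<\eps\le1$ and $\delta,\beta,\zeta\in(0,\frac12)$, and
\[
\Lambda:=\frac1{\eps\zeta}\ln\frac{|\cX|k}{\delta\beta}\ge4,\qquad R:=\lceil\log_2n\rceil .
\]
Constants in $O(\cdot)$ are absolute. Dividing $\eps,\delta,\beta,\zeta$ by $\Lambda^{O(1)}$ only replaces $\Lambda$ by $\Lambda^{O(1)}$.

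\paragraph{Differential Privacy.}
Datasets $D,D'$ are \emph{adjacent} if $|D\triangle D'|=2$. A mechanism $\mathcal M$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal M(D)\in E]\le e^\eps\Pr[\mathcal M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$. The case $\delta=0$ is called $\eps$-DP, or pure DP. The \emph{privacy loss} of an output is the logarithm of the ratio of its densities under $D$ and $D'$. For $(\eps,\delta)$-DP it suffices that, under $D$, the privacy loss exceeds $\eps$ with probability at most $\delta$. Privacy parameters add under adaptive composition. We call an object \emph{public} if it is computed only from the queries and from earlier private outputs.

\paragraph{Linear Queries.}
We need the following weak form of the main result of~\cite{PREM}.

\begin{theorem}[{\cite[Theorems 3.1 and B.1]{PREM}}]\label{thm:prem}
Let $\cQ$ be a finite family of functions $q:\cX\to[0,1]$. There is an $(\eps,\delta)$-DP mechanism $\PREM(\cQ;\eps,\delta,\beta,\zeta)$ that outputs $h\in\mathbb{R}_{\ge0}^{\cX}$ such that, with probability at least $1-\beta$,
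\[
|\langle h,q\rangle-q(D)|\le\zeta q(D)+a\quad\text{for all }q\in\cQ,\qquad
a=\ln(4|\cQ|)\cdot\Big(\frac1{\eps\zeta}\ln\frac{|\cX|\ln(4|\cQ|)}{\delta\beta}\Big)^{O(1)} .
\]
\end{theorem}

\section{Synthetic Data for Submodular Queries}\label{sec:ub}

\begin{theorem}\label{thm:main}
For every domain $\cX$ and every family $\cF$ of $k$ submodular queries, there is an $(\eps,\delta)$-DP mechanism that, on every dataset $D$, outputs with probability at least $1-\beta$ a $(\zeta,\alpha)$-accurate synthetic dataset, where
\[
\alpha=\Big(\frac1{\eps\zeta}\ln\frac{|\cX|k}{\delta\beta}\Big)^{O(1/\zeta)} .
\]
If $\cF$ consists of coverage queries, the exponent improves to $O(\log(1/\zeta))$.
\end{theorem}

\paragraph{Proof Intuition.}
Suppose that all answers are at most $m$ and that error $\zeta m$ is allowed. We would like to charge the privacy cost of a query only to the records that matter for it. Whether a record matters depends on the other records, so this is itself private information. Our first step finds for each query a public \emph{core} $C_j\subseteq\cX$. Adding $C_j$ to the data hardly changes the answer. After it is added, the influence of $x$ is at most the public weight $f_j(x\mid C_j)$, and these weights sum to only $m\Lambda^{O(1)}$ over $D$.

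The second difficulty is that answers on different parts of the data cannot be added. We instead replace one part $\cH$ by synthetic records that behave like it in the presence of the remaining part $\cL$. If $\cH$ holds $\nu$ records, about $\nu$ noisy evaluations of queries suffice to learn a replacement. A record of $\cH$ is seen only through these evaluations, so it can bear a total charge of about $m^2$. A record of $\cL$ is also used to compare candidate replacements, and can bear only about $m$. Up to factors $\Lambda^{O(1)}$, the step therefore exhausts $\nu/m$ records of $\cH$ and $\nu$ records of $\cL$.

Finally, we sort the domain into levels whose populations decrease geometrically, and replace blocks of $p-1$ consecutive levels from the top down. An exhausted record moves up one level, and the computation is repeated. The level just below each block is left out, which makes room for the exhausted records of $\cL$. By submodularity, leaving out every $p$-th level costs a $1/p$ fraction of the answer on average. Records can move up only $R$ times, so each query is disturbed in a minority of the repetitions.

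\subsection{Finding a Core}

Let $\gamma=\zeta/12$ and $\theta_r=2^{-r}$. For $S\subseteq\cX$ define
\[
\Band_{j,r}(S)=\{x:\theta_r<f_j(x\mid S)\le2\theta_r\},\qquad
\Far_{j,r}(S)=\{x:f_j(x\mid S)>\gamma\theta_r\}.
\]
Let $\cQ_r$ consist of the indicators of these sets, over all $j\in[k]$ and all $S$ with $|S|\le m/(\gamma\theta_r)$.

\begin{algorithm}[ht]
\caption{\textsc{FindCore}}\label{alg:core}
\small
\textbf{Input:} dataset $D$; submodular queries $f_1,\dots,f_k$ with values in $[0,m]$.
\begin{enumerate}[itemsep=0pt]
\item For $r=1,\dots,R$, let $h_r\gets\PREM(\cQ_r;\frac\eps R,\frac\delta R,\frac\beta{2R},\frac13)$, and let $a_r$ be the additive bound in Theorem~\ref{thm:prem}.
\item For each $j$, set $C_j\gets\emptyset$ and run phases $r=1,\dots,R$. In phase $r$, while $h_r(\Band_{j,r}(C_j))>a_r/\gamma$, draw $x\in\Band_{j,r}(C_j)$ with probability proportional to $h_r(x)$ and add it to $C_j$.
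\item Return $C_1,\dots,C_k$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:core}
Algorithm~\ref{alg:core} is $(\eps,\delta)$-DP. If $m\ge2\Lambda$, then with probability at least $1-\beta$, for all $j$,
\[
\text{(i)}\quad f_j(D\cup C_j)\le f_j(D)+\zeta m,\qquad\qquad
\text{(ii)}\quad \sum_{x\in D}f_j(x\mid C_j)\le m\Lambda^{O(1)} .
\]
\end{lemma}

\begin{proof}
Only Step 1 reads $D$, so privacy follows by composition. We have $\ln(4|\cQ_r|)\le\Lambda^{O(1)}m/\theta_r$ and $|\cQ_r|\le2^{|\cX|}$. Hence $a_r\le\Lambda^{O(1)}m/\theta_r$. With probability at least $1-\beta/2$, all the $h_r$ are accurate. Fix such $h_r$, fix $j$, and drop the index $j$.

A draw in phase $r$ increases $f(C)$ by more than $\theta_r$. So the sum of $\theta_r$ over all draws is at most $m$. In particular, the set $C^r$ held at the end of phase $r$ has at most $m/\theta_r$ elements.

(i) Build $S_r\subseteq D$ by adding records of marginal value above $\gamma\theta_r$ for as long as there is one. Then $|S_r|\le m/(\gamma\theta_r)$, and $\Far_r(S_r)$ contains no record of $D$. Accuracy of $h_r$ gives $h_r(\Far_r(S_r))\le a_r$. So a point $x$ drawn in phase $r$ lies in $\Far_r(S_r)$ with probability at most $\gamma$. The draw increases $f(D\cup C)$ by
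\[
f(x\mid D\cup C)\le\min\{f(x\mid S_r),\,f(x\mid C)\}.
\]
This is always at most $2\theta_r$, and it is at most $\gamma\theta_r$ outside $\Far_r(S_r)$. Its conditional mean is thus at most $3\gamma\theta_r$, and these means sum to at most $3\gamma m$. By Lemma~\ref{lem:conc}, the total increase is at most $6\gamma m+\ln(2k/\beta)\le\zeta m$, except with probability $\beta/(2k)$. A union bound over $j$ gives (i).

(ii) The indicator of $\Band_r(C^r)$ is in $\cQ_r$, so the stopping rule gives
\[
|D\cap\Band_r(C^r)|\le\tfrac32(a_r/\gamma+a_r)\le3a_r/\gamma .
\]
Suppose $f(x\mid C^R)>\theta_R$, and take the least $r\ge1$ with $f(x\mid C^r)>\theta_r$. With $C^0=\emptyset$, we have
\[
f(x\mid C^R)\le f(x\mid C^r)\le f(x\mid C^{r-1})\le2\theta_r,
\]
and so $x\in\Band_r(C^r)$. Therefore $\sum_{x\in D}f(x\mid C^R)\le n\theta_R+\sum_r6\theta_ra_r/\gamma\le m\Lambda^{O(1)}$.
\end{proof}

\subsection{Replacing a Part of the Data}

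Let $w_j\in[0,1]^{\cX}$, and let $G_j$ be $w_j$-Lipschitz, for $j\in[k]$. Let $\cH,\cL\subseteq\cX$ be disjoint, with union $\cY$. We are also given a bound $\nu\in[1,n]$ on $|D\cap\cH|$, a tolerance $\tau$, and estimates $\hat n_j$ of $w_j(D\cap\cY)$. All of these are public.

The candidate replacements are $\cU=\{U\subseteq\cX:|U|\le\nu\}$. For $U\in\cU$ and $A\subseteq\cY$ put
\[
r_j(U,A)=\big|G_j(A)-G_j(U\cup(A\cap\cL))\big|-2\big(\hat n_j-w_j(A)\big),\qquad
e_j(U,A)=\clip\Big(\frac{r_j(U,A)}\tau-2\Big).
\]
The second term of $r_j$ excuses the error caused by exhausted records, without reading those records. Adding a new point $x$ to $A$ changes the absolute value by at most $2w_j(x)$ and increases the rest by exactly $2w_j(x)$. Hence
\begin{equation}\label{eq:mono}
e_j(U,\cdot)\text{ is nondecreasing and }(4w_j/\tau)\text{-Lipschitz.}
\end{equation}

Given $\eps_0\in(0,1]$ and $\delta_0,\beta_0\in(0,\frac12)$, let $I$ be the least odd integer above $4\ln k$, and set
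\[
N=\Big\lceil32\ln\frac{3I|\cU|}{\beta_0}\Big\rceil,\qquad
b=\frac{\tau}{3\ln(6IN/\beta_0)},\qquad
\kappa=\frac{4I}\tau+\frac2b,\qquad
\lambda=\frac{4\ln(1/\delta_0)}{\eps_0}.
\]
Points of $\cL$ have \emph{budget} $B_\cL=\eps_0\tau/16$, and points of $\cH$ have budget $B_\cH=\eps_0/(96\lambda\kappa^2)$.

\begin{algorithm}[ht]
\caption{\textsc{Replace}}\label{alg:sub}
\small
\textbf{Input:} dataset $D$; public $(G_j,w_j,\hat n_j)_{j\in[k]}$, $\cH$, $\cL$, $\nu$, $\tau$.
\begin{enumerate}[itemsep=0pt]
\item Let the active set be $\cA\gets\cY$, and give every point charge $0$.
\item For $i=1,\dots,I$:
\begin{enumerate}[itemsep=0pt]
\item Define $W^i_j(A)=\exp\big(\sum_{i'<i}e_j(U_{i'},A)\big)$.
\item (\emph{Draws.}) For $t=1,\dots,N$:
\begin{itemize}[itemsep=0pt]
\item Let $A_t=D\cap\cA$. Draw $j_t\in[k]$ with probability proportional to $W^i_{j_t}(A_t)$.
\item Let $y_t=G_{j_t}(A_t)+\Lap(b)$ and $z_t=w_{j_t}(A_t)+\Lap(b)$.
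\item Add $w_{j_t}(x)$ to the charge of every $x\in\cA$. Remove from $\cA$ all points whose charge has reached their budget.
\end{itemize}
\item (\emph{Fit.}) Draw $U_i\in\cU$ with probability proportional to $e^{-\ell_i(U_i)}$, where
\[
\ell_i(U)=\sum_{t=1}^N\clip\Big(\frac{|y_t-G_{j_t}(U\cup(A_t\cap\cL))|-2(\hat n_{j_t}-z_t)}{\tau}-1\Big).
\]
\end{enumerate}
\item Return the functions $G'_j(B)=\operatorname{median}_{i\in[I]}G_j(U_i\cup B)$ and the exhausted set $\cZ=\cY\setminus\cA$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:sub}
There is $P=\big(\frac1{\eps_0}\ln\frac{|\cX|k}{\delta_0\beta_0}\big)^{O(1)}\ge1$ such that the following holds whenever $\tau\ge P$. Algorithm~\ref{alg:sub} is $(\eps_0,\delta_0)$-DP, and each $G'_j$ is $w_j$-Lipschitz. Suppose moreover that $|D\cap\cH|\le\nu$ and that, for all $j$,
\[
w_j(D)\le s\qquad\text{and}\qquad0\le\hat n_j-w_j(D\cap\cY)\le\tau .
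\]
Then:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|D\cap\cZ\cap\cL|\le P\nu s/\tau$ and $|D\cap\cZ\cap\cH|\le P\nu s/\tau^2$.
\item With probability at least $1-\beta_0$, for all $j$,
$|G'_j(D\cap\cL)-G_j(D\cap\cY)|\le5\tau+4w_j(D\cap\cZ)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of $I$, $\lambda$, $\kappa\tau$ and $N/\nu$ is $O\big(\frac1{\eps_0}\ln\frac{|\cX|k}{\delta_0\beta_0}\big)$. So we can choose $P$ of the stated form such that $\tau\ge P$ implies
\[
1\le B_\cL\le B_\cH,\qquad\lambda\kappa\le\frac18,\qquad\frac{IN}{B_\cL}\le\frac{P\nu}\tau,\qquad\frac{IN}{B_\cH}\le\frac{P\nu}{\tau^2}.
\]
Each $G'_j$ is a median of $w_j$-Lipschitz functions. The records of $D$ receive total charge at most $INs$, which proves (i).

\medskip\noindent\emph{Privacy.}
We show that the transcript of all triples $(j_t,y_t,z_t)$ and all sets $U_i$ is private. It determines the charges, the active sets and the output. Fix adjacent $D,D'$ and compare the two runs on the same transcript. A point with budget $B$ receives total charge at most $B+1\le2B$.

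Given the transcript, $\ell_i$ depends on the data only through the sets $A_t\cap\cL$. Its $t$-th term differs between the runs by at most $1/\tau$ times the charge that draw $t$ puts on $(D\triangle D')\cap\cL$. Over all iterations, these bounds sum to at most $4B_\cL/\tau=\eps_0/4$. If $\ell_i$ changes by at most $\Delta$ everywhere, then $\ln\Pr[U_i=U]$ changes by at most $2\Delta$. So the fits contribute at most $\eps_0/2$ to the privacy loss.

Now consider one draw. Its conditional density $\pi$ under $D$ is proportional to
\[
W^i_j(A_t)\exp\big(-|y-G_j(A_t)|/b-|z-w_j(A_t)|/b\big).
\]
By \eqref{eq:mono}, its density under $D'$ is proportional to $\pi e^{\vartheta}$, where
\[
|\vartheta(j,y,z)|\le\kappa u_j,\qquad u_j=w_j\big((D\triangle D')\cap\cA\big)\le2 .
\]
In particular $|\vartheta|\le1/(4\lambda)$. Let $\Gamma$ be the total privacy loss of the draws, and let $\Theta$ be the sum of the realized values of $\vartheta^2$. Applying Lemma~\ref{lem:tilt} to each draw in turn gives $\E\exp(\lambda\Gamma-3\lambda^2\Theta)\le1$ under $D$.

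The realized $u_j$ is the charge that the draw puts on $D\triangle D'$. These charges sum to at most $4B_\cH$, so $\Theta\le8\kappa^2B_\cH$ always. By Markov's inequality, with probability at least $1-\delta_0$,
\[
\Gamma\le24\lambda\kappa^2B_\cH+\frac{\ln(1/\delta_0)}\lambda=\frac{\eps_0}2 .
\]
This proves $(\eps_0,\delta_0)$-DP, with no assumption on $D$ or on the $\hat n_j$.

\medskip\noindent\emph{Accuracy.}
With probability at least $1-\beta_0/3$, all $2IN$ Laplace variables have absolute value at most $\tau/3$. Then the numerator in the $t$-th term of $\ell_i(U)$ is within $\tau$ of $r_{j_t}(U,A_t)$, and so
\begin{equation}\label{eq:loss}
\sum_{t=1}^Ne_{j_t}(U,A_t)\le\ell_i(U)\qquad\text{for all }U\in\cU .
\end{equation}
Let $U^*=D\cap\cH\in\cU$. For $A\subseteq D\cap\cY$, the sets $A$ and $U^*\cup(A\cap\cL)$ differ in $U^*\setminus A$, and $w_j(U^*\setminus A)\le\hat n_j-w_j(A)$. Thus $r_j(U^*,A)\le0$, which gives $\ell_i(U^*)=0$. Given this, $\Pr[\ell_i(U_i)>N/32]\le|\cU|e^{-N/32}\le\beta_0/(3I)$.

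Let $\mu_t(U)$ be the conditional mean of $e_{j_t}(U,A_t)$ just before draw $t$ of iteration $i$. By Lemma~\ref{lem:conc} and a union bound over $\cU$, except with probability $\beta_0/(3I)$,
\[
\sum_t\mu_t(U)\le2\sum_te_{j_t}(U,A_t)+N/16\qquad\text{for all }U\in\cU .
\]
Combine these events with \eqref{eq:loss}. With probability at least $1-\beta_0$, every iteration $i$ has $\sum_t\mu_t(U_i)\le N/8$. Assume this from now on.

Let $A^i$ be the value of $D\cap\cA$ at the start of iteration $i$, and let $A^{I+1}$ be its final value. Define the potential $\Phi_i=\sum_jW^i_j(A^i)$ for $i\le I+1$. During iteration $i$ we have $A^{i+1}\subseteq A_t\subseteq A^i$. So the monotonicity in \eqref{eq:mono} gives, for every $t$,
\[
\mu_t(U_i)=\frac{\sum_jW^i_j(A_t)\,e_j(U_i,A_t)}{\sum_jW^i_j(A_t)}\ge\frac1{\Phi_i}\sum_jW^i_j(A^{i+1})\,e_j(U_i,A^{i+1}).
\]
The right side is therefore at most $1/8$. Since $e^v\le1+2v$ on $[0,1]$,
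\[
\Phi_{i+1}\le\sum_jW^i_j(A^{i+1})\big(1+2e_j(U_i,A^{i+1})\big)\le\tfrac54\Phi_i .
\]
As $\Phi_1=k$, every $j$ satisfies $\sum_{i\le I}e_j(U_i,A^{I+1})\le\ln k+I/4<I/2$. Hence $r_j(U_i,A^{I+1})<3\tau$ for more than half of the indices $i$.

Put $\omega=w_j(D\cap\cZ)$. Since $A^{I+1}=(D\cap\cY)\setminus\cZ$, we have $\hat n_j-w_j(A^{I+1})\le\tau+\omega$. For the indices $i$ above,
\[
\big|G_j(A^{I+1})-G_j(U_i\cup(A^{I+1}\cap\cL))\big|\le5\tau+2\omega .
\]
Restoring the exhausted records moves each of the two values by at most $\omega$. Taking the median over $i$ proves (ii).
\end{proof}

\subsection{Levels}

The next algorithm produces public colorings $\chi_t:\cX\to\mathbb{Z}_p$. It estimates each $G_j$ on the data that remain after the colors in a nonempty set $V$ are removed.

\begin{algorithm}[ht]
\caption{\textsc{Levels}}\label{alg:lev}
\small
\textbf{Input:} dataset $D$; public $w_j\in[0,1]^{\cX}$ and $w_j$-Lipschitz $G_j$; a bound $s$; an accuracy $\eta$; an integer $p\ge2$; a nonempty collection $\cV$ of nonempty subsets of $\mathbb{Z}_p$.

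\textbf{Parameters:} $\tau=\frac{\eta}{9(R+1)}$, \ $T=2\lceil Rs/\tau\rceil+1$, \ $M=T|\cV|(R+1)$, \ $(\eps_0,\delta_0,\beta_0)=\frac1{2M}(\eps,\delta,\beta)$, and $K=MPs/\tau$, with $P$ from Lemma~\ref{lem:sub}.

Set $\lev(x)\gets0$ for all $x\in\cX$. For rounds $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item Output the coloring $\chi_t(x)=\lev(x)\bmod p$.
\item For each $V\in\cV$, fix some $\sigma\in V$ and set $\widetilde G_j\gets G_j$ for all $j$.
\begin{enumerate}[itemsep=0pt]
\item For each $i\equiv\sigma\pmod p$ with $-p<i\le R$, in decreasing order, let
\[
\cH_i=\{x:i<\lev(x)<i+p\}\setminus\chi_t^{-1}(V),\qquad
\cL_i=\{x:\lev(x)<i\}\setminus\chi_t^{-1}(V),
\]
and $\nu_i=\min\{n,nK^{-(i+1)}\}$. If $\nu_i\ge1$:
\begin{itemize}[itemsep=0pt]
\item Run $\PREM$ with parameters $(\eps_0,\delta_0,\beta_0,\frac\tau{4s})$ on the $k$ functions $w_j\mathbf{1}_{\cH_i\cup\cL_i}$. Let $\hat n_j$ be the $j$-th estimate plus $\tau/2$.
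\item Run \textsc{Replace} on $(\widetilde G_j,w_j,\hat n_j)_j,\cH_i,\cL_i,\nu_i,\tau$, and let $(\widetilde G_j)_j$ be the functions it returns.
\end{itemize}
\item Output $y_{t,V,j}=\widetilde G_j(\emptyset)$ for all $j$.
\end{enumerate}
\item Let $\cZ_t$ be the union of the exhausted sets of this round. Increase $\lev(x)$ by one for each $x\in\cZ_t$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:lev}
For every constant $c$ there is a constant $c'$ with the following property. Suppose that $|\cV|\le\Lambda^c$ and $\Lambda^{c'p}\le\eta\le s\le\Lambda^c\eta$. Then Algorithm~\ref{alg:lev} is $(\eps,\delta)$-DP. If also $w_j(D)\le s$ for all $j$, then with probability at least $1-\beta$, each $j$ has more than $T/2$ rounds $t$ in which
\[
\big|y_{t,V,j}-G_j\big(D\setminus\chi_t^{-1}(V)\big)\big|\le\eta\qquad\text{for all }V\in\cV .
\]
\end{lemma}

\begin{proof}
The quantities $s/\tau$, $T$, $M$, $P$, $K$ and the additive error $a$ of the calls to $\PREM$ are at most $\Lambda^{O(1)}$, with exponents that depend only on $c$. Also $K\ge\max\{2,P\}$. Choose $c'$ so that $\tau\ge\max\{K^p,4a\}$. The data are read only by at most $M$ calls to $\PREM$ and at most $M$ calls to \textsc{Replace}. So privacy follows by composition.

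A successful call to $\PREM$ has error at most $\tau/4+a\le\tau/2$, so the $\hat n_j$ are as Lemma~\ref{lem:sub} requires. With probability at least $1-\beta$, every call to $\PREM$ succeeds, and so does every call to \textsc{Replace} whose hypotheses hold. Assume this event.

\medskip\noindent\emph{The levels stay sparse.}
We claim that at all times
\begin{equation}\label{eq:inv}
|\{x\in D:\lev(x)\ge l\}|\le nK^{-l}\qquad\text{for all }l\ge1 .
\end{equation}
This holds initially. Suppose that it holds at the start of rounds $1,\dots,t$. Then $|D\cap\cH_i|\le\nu_i$ throughout these rounds, so Lemma~\ref{lem:sub} applies to all their calls. A record reaches level $l$ only by being exhausted while at level $l-1$. Consider one call, with index $i$. The records of level $l-1$ that take part in it are either all in $\cL_i$ or all in $\cH_i$.
\begin{itemize}[itemsep=0pt]
\item If they are in $\cL_i$, then $l\le i$. The number exhausted is at most
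\[
\frac{Ps}\tau\,\nu_i\le\frac KM\,nK^{-(l+1)}=\frac{nK^{-l}}M .
\]
\item If they are in $\cH_i$, then $l\le i+p$. Since $\tau\ge K^p$, the number exhausted is at most
\[
\frac{Ps}{\tau^2}\,\nu_i\le\frac K{M\tau}\,nK^{p-l-1}\le\frac{nK^{-l}}M .
\]
\end{itemize}
There are at most $M$ calls in the whole run, so \eqref{eq:inv} holds after round $t$. In particular, no record of $D$ ever rises above level $R$.

\medskip\noindent\emph{The error of one round.}
Fix $t$, $V$ and $j$, and put $\omega_t=w_j(D\cap\cZ_t)$. The first index $i$ has $i+p>R$, so $D\cap(\cH_i\cup\cL_i)=D\setminus\chi_t^{-1}(V)$. Levels congruent to $\sigma$ are removed, so $\cL_{i+p}=\cH_i\cup\cL_i$ for consecutive indices. The last index has $i\le0$, so $\cL_i=\emptyset$. An index with $\nu_i<1$ has $D\cap\cH_i=\emptyset$, and skipping it causes no error. There are at most $R+1$ indices. Summing Lemma~\ref{lem:sub}(ii) over them gives
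\[
\big|y_{t,V,j}-G_j\big(D\setminus\chi_t^{-1}(V)\big)\big|\le(R+1)(5\tau+4\omega_t).
\]
This is at most $\eta$ when $\omega_t\le\tau$.

Each record of $D$ lies in at most $R$ of the sets $\cZ_t$. Hence $\sum_t\omega_t\le Rw_j(D)\le Rs$, and at most $Rs/\tau<T/2$ rounds have $\omega_t>\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first treat a single scale $m$.

\begin{lemma}\label{lem:scale}
There is an absolute constant $c$ such that, in each case below, an $(\eps,\delta)$-DP mechanism outputs $y_1,\dots,y_k$ that satisfy the stated bound with probability at least $1-\beta$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For submodular queries and $m\ge\Lambda^{c/\zeta}$: \ $|y_j-\min\{f_j(D),m\}|\le3\zeta m$ for all $j$.
\item For coverage queries and $m\ge\Lambda^{c\log_2(1/\zeta)}$: \ $|y_j-f_j(D)|\le3\zeta m$ for all $j$ with $f_j(D)\le m/2$.
\end{enumerate}
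\end{lemma}

\begin{proof}
Give half of each of $\eps,\delta,\beta$ to \textsc{FindCore} and half to \textsc{Levels}. Run \textsc{FindCore} on the queries $g_j=\min\{f_j,m\}$, and define
\[
G_j(A)=g_j(A\cup C_j),\qquad w_j(x)=g_j(x\mid C_j).
\]
Then $G_j$ is monotone, submodular and $w_j$-Lipschitz. On the event of Lemma~\ref{lem:core}, $|G_j(D)-g_j(D)|\le\zeta m$ and $w_j(D)\le s$, for a public $s=m\Lambda^{O(1)}\ge m$.

In each case we now form an estimate $\bar y_{t,j}$ from round $t$ of \textsc{Levels}. We show that it is within $2\zeta m$ of $G_j(D)$ whenever the round is accurate for $j$ in the sense of Lemma~\ref{lem:lev}. The median over $t$ is then the required $y_j$. In both cases $|\cV|$ and $s/\eta$ are $\Lambda^{O(1)}$, so Lemma~\ref{lem:lev} applies if $c$ is large enough. Write $D^V=D\cap\chi_t^{-1}(V)$.

(a) Take $p=\lceil1/\zeta\rceil$ and $\eta=\zeta m$, and let $\cV$ consist of the singletons. Set $\bar y_{t,j}=\frac1p\sum_\sigma y_{t,\{\sigma\},j}$. By submodularity,
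\[
0\le\sum_{\sigma=0}^{p-1}\big(G_j(D)-G_j(D\setminus D^{\{\sigma\}})\big)
\le\sum_{\sigma=0}^{p-1}\big(G_j(D^{\{0,\dots,\sigma\}})-G_j(D^{\{0,\dots,\sigma-1\}})\big)\le m .
\]
So an accurate round has $|\bar y_{t,j}-G_j(D)|\le\eta+m/p\le2\zeta m$.

(b) Take $p=\lceil\log_2(2/\zeta)\rceil$ and $\eta=\zeta^2m/4$, and let $\cV$ consist of all nonempty subsets of $\mathbb{Z}_p$. Note that $2^p\le4/\zeta$. Set
\[
\bar y_{t,j}=-\sum_{V\ne\emptyset}(-\tfrac12)^{|V|}\,y_{t,V,j}.
\]
If $f_j(D)\le m/2$, then $G_j(D)<m$, so $G_j(A)=f_j(A\cup C_j)$ for all $A\subseteq D$. Consider
\[
\Sigma=\sum_{V\subseteq\mathbb{Z}_p}(-\tfrac12)^{|V|}\,G_j(D\setminus D^V).
\]
An item $u$ covered by $C_j$ contributes $2^{-p}c_u$ to $\Sigma$. For any other item, let $J$ be the set of colors on $D\cap X_u$. This item is covered by $D\setminus D^V$ unless $J\subseteq V$. Its contribution is therefore
\[
c_u\Big(2^{-p}-(-\tfrac12)^{|J|}2^{-(p-|J|)}\Big)=2^{-p}c_u\big(1-(-1)^{|J|}\big),
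\]
which is zero when $J=\emptyset$. Hence $0\le\Sigma\le2^{1-p}G_j(D)\le\zeta m$. The term $V=\emptyset$ of $\Sigma$ equals $G_j(D)$. So an accurate round has $|\bar y_{t,j}-G_j(D)|\le\Sigma+2^p\eta\le2\zeta m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi=\zeta/100$, and let $m_0=\Lambda^{c''/\zeta}$ for a large absolute constant $c''$. We prove the theorem with $\alpha=m_0$. If $m_0\ge n$, any fixed dataset is accurate. Otherwise consider the scales $m=m_0,2m_0,4m_0,\dots$, up to the first one that is at least $4n$. Split $\eps,\delta,\beta$ evenly among these $O(\log n)$ scales, and apply Lemma~\ref{lem:scale}(a) at each with accuracy parameter $\xi/3$. With probability at least $1-\beta$, we obtain estimates with
\[
|y_j^{(m)}-\min\{f_j(D),m\}|\le\xi m\qquad\text{for all }j\text{ and }m .
\]
For each $j$, take the least scale $m$ with $y_j^{(m)}\le m/3$, and put $y_j=y_j^{(m)}$. The last scale qualifies, because $f_j(D)\le n$. At the chosen scale, $f_j(D)\le m/2$. If $m>m_0$, then scale $m/2$ did not qualify, so $f_j(D)\ge m/6-\xi m/2\ge m/8$. Therefore
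\begin{equation}\label{eq:final}
|y_j-f_j(D)|\le\xi\,(8f_j(D)+m_0)\qquad\text{for all }j .
\end{equation}

Output the first dataset $\widehat D$, in a fixed order, that satisfies \eqref{eq:final} in place of $D$. If some step is impossible, output a fixed dataset. This is postprocessing. On the event above, $\widehat D$ exists because $D$ qualifies, and
\[
(1-8\xi)\,|f_j(\widehat D)-f_j(D)|\le16\xi f_j(D)+2\xi m_0 .
\]
So $\widehat D$ is $(\zeta,m_0)$-accurate.

For coverage queries, take $m_0=\Lambda^{c''\log_2(1/\zeta)}$ and make two runs at each scale. The first uses Lemma~\ref{lem:scale}(a) with the constant accuracy parameter $1/300$. As above, it selects for each $j$ a scale with $2f_j(D)\le m\le8f_j(D)+m_0$. The second uses Lemma~\ref{lem:scale}(b) with accuracy parameter $\xi/3$, and supplies $y_j$ at that scale. Then \eqref{eq:final} holds again, and the rest is unchanged.
\end{proof}

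\section{Lower Bound for Pure DP}\label{sec:lb}

Matroid rank functions are exactly the integer-valued submodular queries. For them, pure DP fails even when the approximation factor is large.

\begin{theorem}\label{thm:lb}
Let $\rho\ge1$ and $q\ge\max\{(10\rho)^4,e^{32\rho\eps}\}$ be integers, and let $n$ be a positive multiple of $16\rho$. There is a family $\cF$ of at most $n\log_2q$ matroid rank functions on a domain of size $nq$ with the following property. Suppose that an $\eps$-DP mechanism, on every dataset $D$, outputs with probability at least $1/2$ estimates satisfying
\[
f(D)/\rho-\alpha\le y_f\le f(D)+\alpha\qquad\text{for all }f\in\cF .
\]
Then $\alpha\ge n/(4\rho)$.
\end{theorem}

Multiplying $(\frac12,\alpha)$-accurate estimates by $2/3$ gives the case $\rho=3$. So the pure-DP analogue of Theorem~\ref{thm:main} requires $\alpha\ge n/12$, already when $|\cX|$ and $k$ are $O(n)$.

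\begin{proof}
We use the construction of~\cite{BH11}, with parameters suited to packing, and verify it directly. Let $\cX=[n]\times[q]$, $d=n/(2\rho)$ and $M=q^{n/(16\rho)}$.

\medskip\noindent\emph{The datasets.}
Choose $A_1,\dots,A_M$ independently, each containing one uniform point from every row $\{v\}\times[q]$. Write $A(J)=\bigcup_{i\in J}A_i$. We claim that with positive probability
\begin{equation}\label{eq:exp}
|A(J)|\ge|J|\,(n-d/2)\qquad\text{whenever }|J|\le8\rho .
\end{equation}
Fix $J$ of size $t\le8\rho$ and reveal its $tn$ points one at a time. Each repeats an earlier point with conditional probability at most $8\rho/q$. The probability of at least $g=td/2=tn/(4\rho)$ repetitions is thus at most
\[
\binom{tn}{g}\Big(\frac{8\rho}q\Big)^g\le\Big(\frac{32e\rho^2}q\Big)^g\le q^{-g/2}=M^{-2t}.
\]
Summing over $J$ gives at most $\sum_{t\ge1}M^{-t}<1$. Fix sets that satisfy \eqref{eq:exp}.

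\medskip\noindent\emph{The queries.}
Put $\phi(S,J)=|S\cup A(J)|-(n-d)|J|$. For $\cI\subseteq[M]$ define
\[
f_\cI(S)=\min\Big\{n,\ \min_{J\subseteq\cI,\ |J|\le4\rho}\phi(S,J)\Big\}.
\]
By \eqref{eq:exp}, $\phi(S,J)\ge|J|d/2$ whenever $|J|\le8\rho$. It follows that $f_\cI(\emptyset)=0$. Also, $f_\cI$ is monotone and integer-valued, with marginals at most one.

We check that $f_\cI(S)+f_\cI(S')\ge f_\cI(S\cup S')+f_\cI(S\cap S')$. If a term on the left equals $n$, this follows from monotonicity. Otherwise let $J$ and $J'$ attain the two minima. The function $\phi$ is jointly submodular, being a coverage function minus a linear one. So
\[
\phi(S,J)+\phi(S',J')\ge\phi(S\cup S',J\cup J')+\phi(S\cap S',J\cap J').
\]
The last term is at least $f_\cI(S\cap S')$. The term before it is at least $f_\cI(S\cup S')$: either $|J\cup J'|\le4\rho$, or that term is at least $4\rho\cdot d/2=n$. Hence $f_\cI$ is a matroid rank function.

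If $i\in\cI$, then $f_\cI(A_i)\le\phi(A_i,\{i\})=d$. If $i\notin\cI$, then $\phi(A_i,\emptyset)=n$. For nonempty $J\subseteq\cI$ with $|J|\le4\rho$, applying \eqref{eq:exp} to $J\cup\{i\}$ gives $\phi(A_i,J)\ge n+(|J|-1)d/2\ge n$. So $f_\cI(A_i)=n$.

\medskip\noindent\emph{Packing.}
Label the indices by distinct strings of $\lceil\log_2M\rceil\le n\log_2q$ bits. For each bit position, put $f_\cI$ in $\cF$, where $\cI$ is the set of indices with a one in that position. Suppose that $\alpha<n/(4\rho)=d/2$. On input $A_i$, an accurate estimate of $f_\cI$ is below $3d/2$ if $i\in\cI$ and above $3d/2$ otherwise. Accurate estimates therefore determine $i$.

Each $A_i$ is reached from $A_1$ by at most $n$ replacements. So on input $A_1$, the output is decoded as $i$ with probability at least $e^{-\eps n}/2$, for every $i$. These events are disjoint, which gives $\ln M\le\eps n+\ln2$. But $\frac12\ln M\ge\eps n$ by the choice of $q$, and $\frac12\ln M\ge\frac12\ln q>\ln2$. This is a contradiction.
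\end{proof}

\section{Conclusion and Discussion}

Relative error with a polylogarithmic additive term is achievable for every family of monotone submodular queries under approximate DP. Under pure DP it is not, even for matroid rank queries and any constant factor.

The main question left open is the dependence on $\zeta$. Our exponent is the period $p$ of the levels that are left out. We do not know whether it must grow as $\zeta\to0$, or whether the bound $\Lambda^{O(1)}$ of~\cite{PREM} holds for all submodular queries. Our mechanism also needs the queries in advance, and it enumerates exponentially many sets. Adaptive queries and efficient algorithms for specific families both remain open.

One may also ask about fractionally subadditive queries, such as the size of a maximum matching when the records are edges. The averaging step in Lemma~\ref{lem:scale}(a) has an analogue for them. The construction of the core, however, uses diminishing returns in an essential way.

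\appendix
\section{Concentration Bounds}

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_N\in[0,1]$ be adapted to a filtration, and let $\mu_t$ be the conditional mean of $X_t$ given the past. For $\beta'\in(0,1)$, each of the following holds with probability at least $1-\beta'$:
\[
\sum_tX_t\le2\sum_t\mu_t+\ln\frac1{\beta'},\qquad\qquad\sum_t\mu_t\le2\sum_tX_t+2\ln\frac1{\beta'} .
\]
The same holds for a random number of terms bounded by $N$, by padding with zeros.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. So $\exp\sum_t(X_t-2\mu_t)$ and $\exp\sum_t(\mu_t/2-X_t)$ both have mean at most one. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\lambda\ge1$, let $\pi$ be a probability density, and let $\vartheta$ be a function with $|\vartheta|\le1/(4\lambda)$. If $\pi'$ is the density proportional to $\pi e^\vartheta$, then
\[
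\E_\pi\exp\Big(\lambda\ln\frac{\pi}{\pi'}-3\lambda^2\vartheta^2\Big)\le1 .
\]
\end{lemma}

\begin{proof}
Put $v=\lambda\vartheta$, so that $|v|\le1/4$. Using $z\le e^{z-1}$, the left side is
\[
\big(\E_\pi e^\vartheta\big)^\lambda\cdot\E_\pi e^{-v-3v^2}\le\exp\Big(\E_\pi\big[\lambda(e^\vartheta-1)+e^{-v-3v^2}-1\big]\Big).
\]
Let $t=v+v^2$. Then $\lambda(e^\vartheta-1)\le\lambda(\vartheta+\vartheta^2)\le t$. Also $|t|\le1/2$ and $t^2\le2v^2$, so $\ln(1-t)\ge-t-t^2\ge-v-3v^2$. The expression in square brackets is therefore at most $t+(1-t)-1=0$.
\end{proof}

\end{document}
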